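# Kernel Linearization of Multi-Geodesic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-geodesic modeling clusters data around geodesic submanifolds of a Riemannian manifold $M$. We ask when a kernel converts this problem into ordinary subspace clustering. For symmetric spaces, including the Grassmannian and the positive definite matrices, the answer is arithmetic. We attach a possibly infinite degree to each geodesic submanifold. The smallest subspace dimension achievable by any smooth kernel is bounded above and below by powers of this degree. In rank at least two, almost every geodesic has infinite degree, and no smooth kernel linearizes its translates, even in an arbitrarily small ball. In contrast, one explicit determinant kernel linearizes all geodesic submanifolds without a flat factor. For a general $M$, an open family of geodesics can be linearized if and only if the geodesic flow locally has the maximal number of rational first integrals.

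## 1 Introduction

Hybrid-linear modeling (HLM) describes a dataset by a union of subspaces. Wang, Slavakis and Lerman (2014) introduced its Riemannian counterpart, multi-geodesic modeling (MGM), in which geodesic submanifolds of a known manifold $M$ replace the subspaces. Their main examples of $M$ are the sphere, the Grassmannian and the positive definite (PD) matrices. Their algorithms estimate tangent spaces in small neighborhoods, and their guarantee therefore requires dense sampling.

On the sphere, the new model is an instance of the old one, since great subspheres are sections by linear subspaces. One may hope that a nonlinear feature map does the same for the other examples. Global HLM methods would then apply to MGM, with no neighborhoods to choose.

The purpose of this paper is to determine when such a feature map exists and how large the resulting subspaces must be.

**Related Work.** Guarantees for general multi-manifold clustering have advanced considerably (García Trillos et al., 2021; Chen et al., 2025), but they concern local graph constructions. Chen et al. (2009) used kernels to turn particular families of Euclidean shapes, such as spheres, into subspaces. Kernel subspace clustering was later applied to the Grassmannian (B. Wang et al., 2015) and to PD matrices (Yin et al., 2016). We know of no theorem on whether geodesic clusters in these spaces can become low-dimensional subspaces. Feragen et al. (2015) proved an obstruction of a different kind: the geodesic Gaussian kernel is positive definite for all bandwidths only on flat spaces.

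The closest mathematical results concern maps that simplify geodesics. Beltrami (1865) showed that coordinates in which geodesics are straight exist only in constant curvature. There are variants for circles (Izadi, 2003) and for isometric immersions with planar geodesics (Sakamoto, 1977). Timorin (2012) and Petrushchenko and Timorin (2014) classified the maps from a planar domain to projective 3-space that send lines to plane curves. These classifications prescribe the type of the image curves. Here the feature space and the dimension of the subspaces are unrestricted. Rational integrals of geodesic flows are studied by Kruglikov (2024), who determines them in constant curvature.

**Contributions.** We characterize the geodesic submanifolds of a symmetric space of compact or noncompact type whose translates can be linearized, and we determine the optimal dimension up to a power (Theorem 1). We show how linearization fails for a generic geodesic (Theorem 3), and give an explicit kernel that fails only in flat directions (Theorem 4). We also characterize the general Riemannian manifolds in which an open family of geodesics can be linearized (Theorem 5). In particular, MGM on Grassmannians of rank at least two, and on PD matrices of size at least three, is not HLM under any smooth feature map.

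## 2 Theoretical Preliminaries

We formulate the problem and then recall the required background.

### 2.1 Linearization of MGM

Let $M$ be a smooth Riemannian manifold of dimension $D\ge2$. A *ball* $U$ is an open metric ball in which any two points are joined by exactly one geodesic segment inside $U$, this segment being minimizing and smooth in its endpoints. All sufficiently small metric balls qualify. If $M$ is complete, simply connected and nonpositively curved, we also allow $U=M$.

For a totally geodesic submanifold $S$ and $x\in S\cap U$, the *patch* of $S$ through $x$ is $\{y\in U:\log_xy\in T_xS\}$. A *feature map* is a nowhere zero $C^\infty$ map $\Phi$ from $U$ to a real Hilbert space. Its kernel is $\langle\Phi(x),\Phi(y)\rangle$. We write $\operatorname{Sp}$ for linear span.

The map $\Phi$ *linearizes* a patch $\Sigma$ *in dimension* $k<\infty$ if
$$
\dim\operatorname{Sp}\Phi(\Sigma)\le k\qquad\text{and}\qquad \Phi^{-1}(\operatorname{Sp}\Phi(\Sigma))=\Sigma. \tag{1}
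$$
If (1) holds for each cluster, the features obey an HLM model, and a point lies on a given submanifold exactly when its feature lies in the corresponding subspace. Both conditions matter. A strictly positive definite kernel violates the first on every curve, and a constant kernel violates the second on every proper patch.

A single known patch is linearized by normal coordinates together with a constant feature. In MGM the patches are unknown, so we require (1) for an open set of positions.

### 2.2 Basics of Symmetric Spaces

We refer to Helgason (1978). Except in Theorem 5 and Proposition 6, $M$ is a symmetric space of compact or noncompact type. Let $G$ be the identity component of its isometry group, let $n=\dim G$, and fix $o\in M$. The Lie algebra splits as $\mathfrak g=\mathfrak k\oplus\mathfrak p$, where $\mathfrak k$ is the isotropy algebra and $\mathfrak p=T_oM$. It carries an inner product for which $\mathfrak k\perp\mathfrak p$ and $\operatorname{ad}\mathfrak k$ is skew. The operators in $\operatorname{ad}\mathfrak p$ are skew in the compact type and symmetric in the noncompact type.

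From now on a *geodesic submanifold* of a symmetric space is connected, complete and totally geodesic, and we translate it to pass through $o$. Thus $S=\exp(\mathfrak s)o$, where $\mathfrak s\subset\mathfrak p$ satisfies $[[\mathfrak s,\mathfrak s],\mathfrak s]\subset\mathfrak s$. Put $d=\dim S$. The connected group $H$ with Lie algebra $\mathfrak h=\mathfrak s\oplus[\mathfrak s,\mathfrak s]$ is transitive on $S$.

The *rank* of $M$ is the dimension of a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, and $\exp(\mathfrak a)o$ is a *maximal flat*. The submanifold $S$ has *full rank* if $\mathfrak s$ contains such a subspace. It has *no flat factor* if $[[\mathfrak s,\mathfrak s],\mathfrak s]=\mathfrak s$. A vector $\xi\in\mathfrak a$ is *generic* if the values at $\xi$ of the simple restricted roots are linearly independent over $\mathbb Q$. Almost every vector of $\mathfrak p$ is generic in the unique $\mathfrak a$ containing it.

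The geodesic symmetry at $x$ induces an involution $\Theta(x)\in\operatorname{End}(\mathfrak g)$. This *Cartan map* is an immersion, and
$$
\Theta(gx)=\operatorname{Ad}_g\Theta(x)\operatorname{Ad}_g^{-1},\qquad \Theta(e^\xi o)=e^{2\operatorname{ad}\xi}\,\Theta(o)\quad(\xi\in\mathfrak p). \tag{2}
$$

## 3 Solutions of the Linearization Problem

Section 3.1 defines two quantities, Section 3.2 relates them, and Section 3.3 treats general manifolds.

### 3.1 Linearization Dimension and Degree

**The Linearization Dimension $\kappa(S)$.** For $go\in U$, let $S_g$ be the patch of $gS$ through $go$. Define $\kappa(S)$ as the least $k$ for which there are a ball $U$, a nonempty open set $\Omega\subset G$ with $\Omega o\subset U$, and a feature map linearizing every $S_g$, $g\in\Omega$, in dimension $k$. If there is no such $k$, put $\kappa(S)=\infty$.

Requiring a common bound $k$ loses nothing. The function $g\mapsto\dim\operatorname{Sp}\Phi(S_g)$ is lower semicontinuous. If it is finite on $\Omega$, Baire's theorem makes it bounded on a smaller open set.

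**The Degree $\deg S$.** Let $Z_S\subset\operatorname{End}(\mathfrak g_{\mathbb C})$ be the Zariski closure of $\Theta(S)$. By analyticity, $Z_S$ is irreducible and is also the closure of the image of any nonempty open piece of $S$. Its dimension is at least $d$. Let $\deg S$ be the degree of $Z_S$ if $\dim Z_S=d$, and $\infty$ otherwise. By (2), translates of $S$ have the same degree.

### 3.2 Symmetric Spaces

The main theorem states that the two quantities are polynomially equivalent.

**Theorem 1.** *There is a constant $C$, depending only on $M$, such that every geodesic submanifold $S$ satisfies*
$$
\deg S\le(\kappa(S)+1)^C\qquad\text{and}\qquad\kappa(S)\le(\deg S+1)^C. \tag{3}
$$
*In particular, $\kappa(S)$ is finite exactly when $\deg S$ is. For an integer $\delta\ge\deg S$, the kernel*
$$
\big(1+\operatorname{tr}(\Theta(x)^T\Theta(y))\big)^\delta \tag{4}
$$
*linearizes the patches of all translates of $S$ in every sufficiently small ball. In the noncompact type one may take $U=M$.*

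The criterion is explicit in the following cases.

**Corollary 2.**

*(a) Let $S=\exp(\mathbb R\xi)o$ with $\xi\neq0$. If the eigenvalues $\lambda$ of $\operatorname{ad}\xi$ generate a cyclic group $\mathbb Z\lambda_0$, then $\deg S=2\max|\lambda/\lambda_0|$. Otherwise $\kappa(S)=\infty$.*

*(b) In the compact type, $\kappa(S)<\infty$ if and only if $S$ is closed in $M$.*

*(c) Some feature map linearizes all geodesic patches of dimension one in some ball if and only if $M$ has rank one.*

By (b), whether short arcs can be linearized in a tiny ball depends on whether the geodesic eventually closes up. The next theorem describes the failure for generic geodesics.

**Theorem 3.** *Let $\xi\in\mathfrak a$ be generic and $S=\exp(\mathbb R\xi)o$. Let $\Phi$ be any feature map with $\dim\operatorname{Sp}\Phi(S_g)<\infty$ for all $g$ in an open set $\Omega$. For every $g$ in a dense open subset of $\Omega$,*
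$$
\Phi(ge^ao)\in\operatorname{Sp}\Phi(S_g)\quad\text{for all sufficiently small }a\in\mathfrak a.
$$

Thus the subspace of one geodesic absorbs an open piece of its maximal flat, including arcs of all nearby parallel geodesics. One fixed kernel absorbs nothing beyond this flat.

**Theorem 4.** *Let $\Phi=\bigoplus_{j=0}^n\Lambda^j\Theta$, whose kernel is*
$$
\det\big(I+\Theta(x)^T\Theta(y)\big). \tag{5}
$$
*Let $S$ be any geodesic submanifold and $\xi\in\mathfrak p$. In the compact type assume $\|\operatorname{ad}\xi\|<\pi/n$. If $\Phi(e^\xi o)\in\operatorname{Sp}\Phi(S)$, then the component of $\xi$ orthogonal to $\mathfrak s$ commutes with $\mathfrak s$. This component vanishes if $S$ has full rank or no flat factor.*

*Consequently, (5) linearizes all submanifolds of these two kinds simultaneously. It does so on $M$ in the noncompact type, and on all balls below a fixed radius in the compact type.*

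### 3.3 General Riemannian Manifolds

A *rational integral* over an open subset of $M$ is a function $P(x,v)/Q(x,v)$ that is constant along the geodesic flow where defined. Here $P$ and $Q$ are homogeneous polynomials of equal degree in the velocity $v$, with smooth coefficients. At most $2D-2$ such integrals are independent, this being the local dimension of the space of unparametrized geodesics.

**Theorem 5.** *The following are equivalent for a smooth Riemannian manifold of dimension $D\ge2$.*

*(a) On some ball $U$, a feature map linearizes the geodesics tangent to a nonempty open set of vectors in $TU$.*

*(b) Over some open set there are $2D-2$ rational integrals whose differentials are independent at some point.*

*When these conditions hold, the feature space can be taken finite-dimensional.*

## 4 Examples

**The Sphere.** The rank is one, and $\Phi(x)=x$ already linearizes every great subsphere.

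**The Grassmannian.** The space $\mathrm G(m,\ell)$, $m\ge3$, is of compact type and has rank $\min(\ell,m-\ell)$. If $R_x$ is the reflection in the subspace $x$, then $\Theta(x)A=R_xAR_x$ on skew matrices. In terms of the eigenvalues $\lambda_i$ of $R_xR_y$, the kernels (4) and (5) are
$$
\Big(1+\sum_{i<j}\lambda_i\lambda_j\Big)^\delta\qquad\text{and}\qquad\prod_{i<j}(1+\lambda_i\lambda_j).
$$
The two geodesics underlying dataset II of Wang, Slavakis and Lerman (2014) lie in $\mathrm G(6,2)$ and move both principal angles at the same speed. They have degree 4. If the speeds are changed to $1$ and $\sqrt2$, then $\kappa=\infty$.

**PD Matrices.** The $m\times m$ PD matrices of determinant one, with the affine-invariant metric, form a space of noncompact type and rank $m-1$. Here $\Theta(x)A=-xA^Tx^{-1}$ on traceless matrices. In terms of the eigenvalues $\lambda_i$ of $xy$, the two kernels are
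$$
\big(\operatorname{tr}(xy)\operatorname{tr}(x^{-1}y^{-1})\big)^\delta\qquad\text{and}\qquad\tfrac12\prod_{i,j}(1+\lambda_i/\lambda_j).
$$
As on the Grassmannian, an evaluation requires only one $m\times m$ eigenvalue problem.

Consider the geodesic $\beta\mapsto\operatorname{diag}(\beta,\beta^a,\beta^{-1-a})$ with $0<a<1$. If $a$ is irrational, then $\kappa=\infty$. If $a=p/q$ in lowest terms, then the degree is $2(2q+p)/\gcd(q-p,3)$. Hence $\kappa+1$ lies between two fixed positive powers of $q$.

The manifold of all PD matrices has an additional factor $\mathbb R$, with coordinate $\log\det$. The following proposition shows that only the constant-determinant slice of $S$ matters.

**Proposition 6.** *Let $M=\mathbb R\times M_0$, with $M_0$ of noncompact type, and define $\kappa$ as before. For a geodesic submanifold $S$ through $(0,o)$, put $S_0=S\cap(\{0\}\times M_0)$. Then (3) holds with $\deg S_0$ in place of $\deg S$.*

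## 5 Proof of Theorem 1

The main difficulty is the first inequality in (3), since a feature map need not be algebraic, analytic or equivariant. The idea is to study the subspace assigned to a patch, and not the features themselves. This subspace is determined by finitely many derivatives of $\Phi$ at any one point of the patch. It therefore varies rationally when the patch is rotated about that point. Because $M$ has no Euclidean factor, rotations about two points generate enough motions to make the subspace an algebraic function of the position of the patch. The patch is then recovered from a level set of this function.

Section 5.1 constructs the subspaces, Section 5.2 proves rationality, and Sections 5.3 and 5.4 conclude the two inequalities. The use of derivatives to obtain rational dependence on direction appears, for lines in the plane, in Timorin (2012). Propagation along chains of curves is in the spirit of the Segre set method of Baouendi et al. (1996).

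We use three facts about complex affine varieties (Heintz, 1983), where the degree of a reducible variety is the sum of the degrees of its components.

- (A1) $\deg(V\cap W)\le\deg V\cdot\deg W$.
- (A2) The closure of a linear image of $V$ has degree at most $\deg V$.
- (A3) An irreducible $V$ is the common zero set of polynomials of degree at most $\deg V$.

### 5.1 Osculating Subspaces

We treat two kinds of families of patches $S_\omega$, $\omega\in\Omega$, together.

- (I) $\Omega$ is open in a Lie subgroup of $G$ containing $H$. For $\omega=g$ and $\xi\in\mathfrak s$, put $e_\omega(\xi)=ge^\xi o$ and $\omega\cdot\xi=ge^\xi$.
- (II) $M$ is arbitrary and $\Omega\subset TU$ is an open set of nonzero vectors. For $\omega=(x,v)$ and $\xi\in\mathbb R$, put $e_\omega(\xi)=\exp_x(\xi v)$, and let $\omega\cdot\xi$ denote the geodesic flow.

In both cases, for small $\xi$, the maps $e_\omega$ and $e_{\omega\cdot\xi}$ parametrize the same patch, with centers $e_\omega(0)$ and $e_\omega(\xi)$. For a multi-index $\alpha$ put $\phi_\alpha(\omega)=\partial^\alpha(\Phi\circ e_\omega)(0)$.

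**Lemma 7.** *Suppose that $\dim\operatorname{Sp}\Phi(S_\omega)\le k$ on $\Omega$. On some nonempty open $\Omega'\subset\Omega$ there are subspaces $L(\omega)$ and a family $\mathcal F$ of smooth functions such that:*

*(i) $L(\omega\cdot\xi)=L(\omega)$ whenever $\omega\cdot t\xi\in\Omega'$ for $0\le t\le1$.*

*(ii) $\Phi(e_\omega(\xi))\in L(\omega)\subset\operatorname{Sp}\Phi(S_\omega)$ for small $\xi$.*

*(iii) $L(\omega)=L(\omega')$ if and only if $f(\omega)=f(\omega')$ for all $f\in\mathcal F$.*

*(iv) Each $f\in\mathcal F$ equals $\det(\lambda'_i\phi_{\alpha_j})/\det(\lambda_i\phi_{\alpha_j})$, where $\lambda_i,\lambda_i'$ are continuous linear functionals. The determinants have size at most $k$, all $|\alpha_j|<k$, and the denominator is nowhere zero.*

**Proof.** Let $J_\mu(\omega)$ be the span of the $\phi_\alpha(\omega)$ with $|\alpha|\le\mu$. It is contained in $\operatorname{Sp}\Phi(S_\omega)$. The dimensions of $J_0,\dots,J_k$ are bounded and lower semicontinuous, so they are constant on some nonempty open $\Omega'$. Since $\dim J_0=1$, we have $J_\mu=J_{\mu+1}$ there for some $\mu<k$. Put $L=J_\mu$.

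By the chain rule, $L(\omega\cdot\xi)$ is spanned by the derivatives of $\Phi\circ e_\omega$ at $\xi$ of order at most $\mu$. Choose among these a basis for $\xi$ near zero. Since $J_{\mu+1}=J_\mu$, this basis satisfies a homogeneous linear differential equation along each ray. Its components orthogonal to $L(\omega)$ vanish initially, and hence identically. Thus $L$ is locally constant along $t\mapsto\omega\cdot t\xi$, which proves (i) and (ii).

Shrink $\Omega'$ so that fixed $\phi_{\alpha_1},\dots,\phi_{\alpha_q}$ form a basis of $L$ and $\det(\lambda_i\phi_{\alpha_j})\ne0$ for fixed functionals $\lambda_i$. Every continuous functional $\lambda$ has a unique expansion $\lambda=\sum_i f_{\lambda,i}(\omega)\lambda_i$ on $L(\omega)$. Let $\mathcal F$ consist of all the $f_{\lambda,i}$. They depend only on $L(\omega)$ and determine its annihilator, which gives (iii). Cramer's rule gives (iv). ∎

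### 5.2 Rationality Along Chains of Rotations

Write $\mathfrak g=\bigoplus_j(\mathfrak k_j\oplus\mathfrak p_j)$ as a sum of ideals, with $\mathfrak k_j$ acting irreducibly on $\mathfrak p_j$ and $\dim\mathfrak p_j\ge2$. Fix a basis of each $\mathfrak k_j$ consisting of vectors $\eta$ with $e^{2\pi\operatorname{ad}\eta}=I$. This is possible because such vectors span the Lie algebra of every torus. Call these vectors and their conjugates *rotations*. There is an integer $b$, depending only on $M$, such that the entries of $e^{t\operatorname{ad}\eta}$ are trigonometric polynomials of degree at most $b$ for every rotation $\eta$.

The case $d=0$ is trivial, so assume $d\ge1$. Let $G'\supset H$ be the connected subgroup whose Lie algebra $\mathfrak g'$ is the sum of the factors onto which $\mathfrak s$ projects nontrivially. After translating $U$ and $\Phi$, we may assume $1\in\Omega$. We work in $G'$.

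Put $D_\zeta f(g)=\frac{d}{dt}f(ge^{t\zeta})|_{t=0}$. A smooth function $P$ on an open subset of $G'$ has *$\eta$-order at most $N$* if
$$
D_\eta\prod_{j=1}^N(D_\eta^2+j^2)P=0 .
$$
Equivalently, $P(ge^{t\eta})$ is a trigonometric polynomial of degree at most $N$ on each interval where it is defined. Orders add under multiplication. Right-invariant vector fields commute with $D_\eta$ and so do not raise the order. The field $D_\zeta$ is a combination of right-invariant fields whose coefficients are the coordinates of $\operatorname{Ad}_g\zeta$. Hence, for a rotation $\eta$, it raises the $\eta$-order by at most $b$.

Fix an open set $\Omega''\subset G'$ and a finite set $E\subset\mathfrak g'$ of rotations. Let $\mathcal R_N$ consist of the functions $f$ on $\Omega''$ that, for each $\eta\in E$, can be written as $P_\eta/Q_\eta$, with both terms of $\eta$-order at most $N$ and $Q_\eta$ nowhere zero. The quotient rule, with denominator $Q_\eta^{j+1}$, shows that
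$$
f\in\mathcal R_N\ \Longrightarrow\ \mathcal Df\in\mathcal R_{(j+1)(N+b)} \tag{6}
$$
whenever $\mathcal D$ is a polynomial of degree at most $j$ in $D_\zeta$.

For $g_0\in\Omega''$ and $\zeta_1,\dots,\zeta_l\in E$, define the *chain*
$$
\psi(u)=g_0\exp(2\arctan(u_1)\zeta_1)\cdots\exp(2\arctan(u_l)\zeta_l).
$$
A function $\varphi$ is *rational of degree at most $\delta$* if $q\varphi=p$ for real polynomials $p$ and $q\ne0$ of degree at most $\delta$.

**Lemma 8.** *There are polynomials $\delta_l$, depending only on $l$ and $b$, with the following property. If $\psi$ maps $(-\varepsilon,\varepsilon)^l$ into $\Omega''$ and $f\in\mathcal R_N$, $N\geq1$, then $f\circ\psi$ is rational of degree at most $\delta_l(N)$ on this cube.*

**Proof.** We use induction on $l$, starting from $\delta_0=0$. Write $u=(u',t)$ and $\varphi=f\circ\psi$. For fixed $u'$, the half-angle formulas give $\varphi(u',t)=p_0(t)/q_0(t)$, where both polynomials have degree at most $2N$ and $q_0$ has no zero in $(-\varepsilon,\varepsilon)$.

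Let $a_j(u')$, $0\le j\le4N$, be the Taylor coefficients of $\varphi$ in $t$ at zero. Each equals $(\mathcal D_jf)(\psi(u',0))$ for a polynomial $\mathcal D_j$ in $D_{\zeta_l}$ of degree at most $j$. By (6) and the induction hypothesis, there is a polynomial $w(u')\ne0$ such that $w$ and all $wa_j$ are polynomials of degree at most
$$
e=(4N+1)\,\delta_{l-1}\big((4N+1)(N+b)\big).
$$
Choose $q=\sum_{i=0}^{2N}q_i(u')t^i\ne0$ so that the coefficients of $t^{2N+1},\dots,t^{4N}$ in $q\sum_j wa_jt^j$ vanish. These are $2N$ homogeneous linear equations in $2N+1$ unknowns. Cramer's rule provides polynomial solutions $q_i$ of degree at most $2Ne$. Let $p$ be the part of this product of degree at most $2N$ in $t$.

For each $u'$ we now have $wq\varphi-p=O(t^{4N+1})$. The polynomial $wqp_0-pq_0$ has degree at most $4N$ in $t$, so it is zero. Hence $wq\varphi=p$ on the cube, and we take $\delta_l(N)=(2N+1)e+2N$. ∎

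**Proposition 9.** *Suppose that $\dim\operatorname{Sp}\Phi(S_g)\le k$ on $\Omega$, and apply Lemma 7 to $\Omega\cap G'$. There is a diffeomorphism $\psi$ from an open Euclidean ball $B$ onto an open subset of $\Omega'$ such that:*

*(i) The entries of $\operatorname{Ad}_{\psi(u)}$ and $\Theta(\psi(u)o)$ are rational of degree at most $4bn$, with denominators nonzero on $B$.*

*(ii) Every $f\circ\psi$, $f\in\mathcal F$, is rational of degree at most $\Delta=(k+1)^{C_1}$, where $C_1$ depends only on $M$.*

**Proof.** The proof has three parts.

**Part I: Rotations about the center.** For $\eta\in\mathfrak k$,
$$
ge^{t\eta}e^\xi o=g\exp(e^{t\operatorname{ad}\eta}\xi)\,o .
$$
Thus $\phi_\alpha(ge^{t\eta})$ is a polynomial of degree at most $|\alpha|$ in the entries of $e^{t\operatorname{ad}\eta}$. Let $E_0$ be our basis of $\mathfrak k\cap\mathfrak g'$. By Lemma 7(iv), each $f\in\mathcal F$ is a quotient $P/Q$ whose terms have $\eta$-order at most $bk^2$ for all $\eta\in E_0$.

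**Part II: Rotations about a second point.** Choose $\xi\in\mathfrak s$ with a nonzero component $\xi_j$ in every factor of $\mathfrak g'$, and put $h=e^\xi$. After scaling $\xi$ down, there is a nonempty open $\Omega''$ with $\Omega''e^{t\xi}\subset\Omega'$ for $0\le t\le1$. By Lemma 7(i) and (iii),
$$
f(g)=f(gh)=P(gh)/Q(gh)\qquad(g\in\Omega'').
$$
Since $ge^{t\operatorname{Ad}_h\eta}h=ghe^{t\eta}$, this numerator and denominator have $(\operatorname{Ad}_h\eta)$-order at most $bk^2$. Therefore $\mathcal F\subset\mathcal R_{bk^2}$ for $E=E_0\cup\operatorname{Ad}_hE_0$.

**Part III: Generation.** For each factor of $\mathfrak g'$, the span of $E$ contains $\mathfrak k_j$ and the subspace $\sinh(\operatorname{ad}\xi_j)\mathfrak k_j$ of $\mathfrak p_j$. The latter is nonzero for small $\xi$, because $[\xi_j,\mathfrak k_j]\ne0$. By irreducibility, $E$ generates $\mathfrak g'$.

We now use the argument of Krener (1974). Suppose a chain of length $l<\dim G'$ has rank $l$ at some point, so that its local image is an $l$-dimensional submanifold. If every $D_\zeta$, $\zeta\in E$, were tangent to this submanifold everywhere, all their brackets would be too, which is impossible. Appending a suitable $\zeta$ therefore gives a chain with rank $l+1$ at some point.

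Repeating this step yields a chain of length $\dim G'$ that has full rank somewhere. By analyticity it has full rank at points arbitrarily near zero. Let $B$ be a small ball about such a point, inside a cube to which Lemma 8 applies. That lemma gives (ii). The half-angle formulas and (2) give (i), with denominator $\prod_i(1+u_i^2)^{2b}$. ∎

### 5.3 Conclusion of the First Inequality

Suppose that $\Phi$ linearizes all $S_g$, $g\in\Omega$, in dimension $k$. Choose $u^*\in B$ and $f_1,\dots,f_s\in\mathcal F$ so that the differentials of the $f_i\circ\psi$ are independent at $u^*$, with $s$ as large as possible. Write $q_i\,(f_i\circ\psi)=p_i$ as in Proposition 9. Moving $u^*$ slightly, we may assume that all $q_i(u^*)\ne0$.

Put $g=\psi(u^*)$ and $c_i=f_i(g)$. Let $Y$ be a small connected neighborhood of $u^*$ in the level manifold $\{f_i\circ\psi=c_i\text{ for all }i\}$. By maximality of $s$, every $f\circ\psi$, $f\in\mathcal F$, is constant on $Y$. Lemma 7 then gives
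$$
\Phi(\psi(u)o)\in L(\psi(u))=L(g)\subset\operatorname{Sp}\Phi(S_g)\qquad(u\in Y).
$$
By (1), $\psi(Y)o\subset S_g$. Conversely, Lemma 7(i) shows that $\psi^{-1}(ge^\xi)\in Y$ for small $\xi\in\mathfrak s$. Hence
$$
\psi(Y)o\ \text{ is contained in }S_g\text{ and contains a neighborhood of }go\text{ in }S_g. \tag{7}
$$

The complex variety $\{p_i=c_iq_i\text{ for all }i\}$ is smooth of codimension $s$ at $u^*$. Let $V$ be its irreducible component through $u^*$. By (A1), $\deg V\le\Delta^n$. Near $u^*$, the variety $V$ is the complexification of $Y$, so $Y$ is Zariski dense in it.

Consider the rational map $T(u)=\Theta(\psi(u)o)$ on $V$. By (7), the closure of its image is $Z_{gS}$, and its differential has rank at most $d$ along $Y$. The relevant minors therefore vanish on all of $V$, and $\dim Z_{gS}=d$.

Finally, the closure of the graph of $T$ is a component of the intersection of $V\times\operatorname{End}(\mathfrak g_{\mathbb C})$ with $n^2$ hypersurfaces of degree at most $4bn+1$. By (A1) and (A2),
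$$
\deg S\le\Delta^n(4bn+1)^{n^2}\le(k+1)^C .
$$

### 5.4 Conclusion of the Second Inequality

Let $\deg S\le\delta$ and $\Psi=(1,\Theta)^{\otimes\delta}$. This map has kernel (4). Its linear functionals are the polynomials of degree at most $\delta$ in $\Theta$, so its values span a space of dimension at most $(\delta+1)^{n^2}$. By (A3), for every patch $S_g$,
$$
\Psi(y)\in\operatorname{Sp}\Psi(S_g)\iff\Theta(y)\in Z_{gS}. \tag{8}
$$

The singular locus of $Z_S$ is a proper $H$-invariant subvariety. It therefore misses the Zariski dense orbit $\Theta(S)$. The real points of $Z_S$ near $\Theta(o)$ thus form a $d$-dimensional manifold. This manifold contains the image of a small piece of $S$, and so locally coincides with it. Since $\Theta$ is an immersion, there is $r>0$ such that
$$
\xi\in\mathfrak p,\quad|\xi|<r,\quad\Theta(e^\xi o)\in Z_S\quad\Longrightarrow\quad\xi\in\mathfrak s. \tag{9}
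$$
Equations (2), (8) and (9) prove (1) for all translates of $S$ in every ball of radius at most $r/2$.

In the noncompact type, the restriction $|\xi|<r$ can be removed. Indeed, $Z_S\Theta(o)$ is the closure of $\{e^{2\operatorname{ad}\zeta}:\zeta\in\mathfrak s\}$, so it is closed under positive integer powers. Suppose it contains $e^{2\operatorname{ad}\xi}$. Each of its real defining polynomials, evaluated at $e^{2t\operatorname{ad}\xi}$, is a sum of real exponentials that vanishes at every positive integer $t$. Such a sum vanishes identically. Applying (9) to $t\xi$ for small $t$ gives $\xi\in\mathfrak s$. This completes the proof of Theorem 1. ∎

## 6 Conclusions

On symmetric spaces of compact or noncompact type, the only obstruction to reducing MGM to HLM comes from flat factors of the clusters. Without them, one determinant kernel suffices. With them, the required dimension is governed by a degree that can be arbitrarily large or infinite, and the polynomial kernels (4) are optimal up to a power.

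Our results concern exact linearization by smooth feature maps. They do not exclude useful approximate linearizations. Nor do they bound the angles between the resulting subspaces, which control the noise tolerance of particular HLM algorithms. We have not optimized the exponent in (3).

## Appendix A. Proofs of the Remaining Results

### A.1 Proof of Corollary 2

(a) By (2), $\Theta(e^{t\xi}o)\Theta(o)=\sum_\lambda e^{2t\lambda}\Pi_\lambda$, where the spectral projections $\Pi_\lambda$ are linearly independent. The spectrum is symmetric about zero, since $\Theta(o)$ anticommutes with $\operatorname{ad}\xi$.

If the spectrum generates $\mathbb Z\lambda_0$, the curve is parametrized injectively by $z\mapsto\sum_\lambda z^{\lambda/\lambda_0}\Pi_\lambda$ for $z\in\mathbb C^*$. A generic affine hyperplane meets it in $2\max|\lambda/\lambda_0|$ points. Otherwise two eigenvalues are independent over $\mathbb Q$. The corresponding exponentials are algebraically independent, so $\dim Z_S\ge2$, and Theorem 1 applies.

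(b) If $S$ is closed, then $\Theta(S)$ is an orbit of the compact group $\overline H$. Orbits of compact linear groups are real algebraic sets (Onishchik and Vinberg, 1990), so $\dim Z_S=d$. Conversely, let $\deg S<\infty$. A limit point $y$ of $S$ satisfies $\Theta(y)\in Z_S$ and lies within distance $r$ of a point of $S$. By (9) and the transitivity of $H$, we get $y\in S$.

(c) In rank one, every geodesic has full rank, and Theorem 4 applies. In higher rank, a generic geodesic has $\kappa=\infty$ by (a). ∎

### A.2 Proof of Theorem 3

It suffices to find an open set of suitable $g$ inside each nonempty open subset of $\Omega$. By Baire's theorem we may assume that the span dimensions are bounded. A generic $\xi$ has a nonzero component in every factor, so Proposition 9 applies with $G'=G$. Fix $g\in\psi(B)$.

Let $\alpha_i$ be the simple restricted roots. Near $0\in\mathfrak a$, use the coordinates $z_i=e^{\alpha_i(a)}$ in the noncompact type and $z_i=\tan(\alpha_i(a)/2)$ in the compact type. The matrix $e^{\operatorname{ad}a}$ is rational in $z$. By Proposition 9, for each $f\in\mathcal F$ the function
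$$
\varphi(z)=f(ge^a)-f(g)
$$
is smooth and semialgebraic on a small box, which does not depend on $f$. Such functions are analytic and algebraic (Bochnak et al., 1998, Section 8.1).

Suppose $\varphi\not\equiv0$. Dividing its algebraic equation by a power of $\varphi$ gives $\sum_jb_j(z)\varphi^j=0$, with polynomials $b_j$ and $b_0\ne0$. By Lemma 7(i), $\varphi$ vanishes along $a=t\xi$, and hence so does $b_0$. But genericity makes the functions $z_i(t\xi)$ algebraically independent, a contradiction.

Thus $L(ge^a)=L(g)$ for small $a$, and Lemma 7(ii) concludes the proof. ∎

### A.3 Proof of Theorem 4

Formula (5) is the identity $\det(I+A)=\sum_j\operatorname{tr}\Lambda^jA$. Exterior powers are the usual features of Binet–Cauchy kernels (Vishwanathan et al., 2007). By (2), the hypothesis gives finitely many $\xi_i\in\mathfrak s$ and $c_i\in\mathbb R$ such that
$$
\Lambda^je^{2\operatorname{ad}\xi}=\sum_ic_i\,\Lambda^je^{2\operatorname{ad}\xi_i}\qquad(0\le j\le n). \tag{10}
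$$
The case $j=0$ gives $\sum_ic_i=1$. The case $j=1$ shows that $e^{2\operatorname{ad}\xi}$ preserves every $\mathfrak h$-invariant subspace $W\subset\mathfrak g_{\mathbb C}$. The exponential is injective on the spectrum of the diagonalizable operator $2\operatorname{ad}\xi$. Hence $\operatorname{ad}\xi$ is a polynomial in $e^{2\operatorname{ad}\xi}$ and also preserves $W$.

Let $\zeta$ be the component of $\xi$ orthogonal to $\mathfrak s$. Then $\operatorname{ad}\zeta$ preserves every such $W$, and in particular $[\zeta,\mathfrak h]\subset\mathfrak h$. On the other hand, $\operatorname{ad}\mathfrak h$ is closed under adjoints, so $\mathfrak h^\perp$ is $\mathfrak h$-invariant. Since $\zeta\in\mathfrak h^\perp$, we obtain $[\zeta,\mathfrak h]=0$. If $S$ has full rank, this forces $\zeta\in\mathfrak s$, and so $\zeta=0$.

Suppose instead that $S$ has no flat factor. Then $\mathfrak s\subset[\mathfrak h,\mathfrak h]$, so $\operatorname{ad}\mathfrak s$ is traceless on every invariant $W$. Applying (10) to the line $\Lambda^{\dim W}W$ gives
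$$
\exp\big(2\operatorname{tr}(\operatorname{ad}\xi|_W)\big)=\sum_ic_i=1 .
$$
The trace is real in the noncompact type and has modulus less than $\pi$ in the compact type. It is therefore zero, and so is $\operatorname{tr}(\operatorname{ad}\zeta|_W)$.

On an irreducible $W$, Schur's lemma makes $\operatorname{ad}\zeta$ a scalar, which must then vanish. Orthogonal complements of invariant subspaces are invariant, so $\mathfrak g_{\mathbb C}$ is a sum of irreducible subspaces. Thus $\operatorname{ad}\zeta=0$ and $\zeta=0$. The last assertion of the theorem follows from the equivariance in (2). ∎

### A.4 Proof of Theorem 5

**(a) implies (b).** Use Baire's theorem to bound the dimensions, and apply Lemma 7 in case (II). The derivative $\phi_j(x,v)$ is a homogeneous polynomial of degree $j$ in $v$. Hence each $f\in\mathcal F$ is a quotient of forms of equal degree, and it is invariant under the flow on $\Omega'$. After clearing denominators, invariance is a polynomial identity in $v$. It therefore holds for all velocities over the projection of $\Omega'$.

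Take a maximal number $s$ of these integrals with independent differentials at some $\omega$. As in Section 5.3, $L$ is constant on their local level manifold $Y$, which has dimension $2D-s$. By (1) and Lemma 7(ii), a short geodesic arc tangent to any vector of $Y$ lies in $S_\omega$. Thus $Y\subset TS_\omega$, and $2D-s\le2$.

**(b) implies (a).** Let $F=(F_1,\dots,F_{2D-2})$ be defined and submersive on an open set $W$ of nonzero vectors. The kernel of $dF$ is spanned by the geodesic vector field and the radial field in $v$. Consequently, each connected piece of a fiber consists of vectors tangent to a single geodesic, and $v\mapsto F(x,v)$ has rank $D-1$. After renumbering and shrinking $W$, the map $F'=(F_1,\dots,F_{D-1})$ already has this rank in $v$.

Fix $j\ge D$. For each $x$, the functions $F',F_j$ are $D$ rational functions on a projective space of dimension $D-1$, so they satisfy a polynomial relation. After clearing denominators, the relations of degree at most $e$ form the kernel of a matrix depending smoothly on $x$. The set where this kernel is nonzero is closed. By Baire's theorem it has interior for some $e$, and we take the least such $e$.

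On a smaller open set, the matrix has constant rank and there is no relation of lower degree. We obtain polynomials $R_j(x;c)$ in $c_1,\dots,c_{D-1},c_j$, with smooth coefficients and of minimal degree, such that $R_j(x;F(x,v))=0$. Since the components of $F'$ are independent, $R_j$ involves $c_j$. By minimality, $\partial R_j/\partial c_j$ does not vanish identically along $F(x,\cdot)$.

Carry this out successively for all $j\ge D$. Choose $(x_0,v_0)\in W$ where none of these partial derivatives vanishes, and put $c^0=F(x_0,v_0)$. Near $(x_0,c^0)$, the set
$$
\Gamma=\{(x,c):R_j(x;c)=0\text{ for all }j\ge D\}
$$
is a manifold of dimension $2D-1$. The map $(x,v)\mapsto(x,F(x,v))$ takes values in $\Gamma$ and has rank $2D-1$, so it is open near $(x_0,v_0)$.

Take a neighborhood $W_0\subset W$ of $(x_0,v_0)$ that lies over a ball and in which the fibers of $F$ are connected. Next choose a small ball $U$ about $x_0$ and a small neighborhood $\Omega\subset TU$ of $(x_0,v_0)$ with two properties. The orbit of each $\omega\in\Omega$ stays in $W_0$ along its patch in $U$, and $\Gamma\cap(U\times F(\Omega))$ lies in the image of $W_0$. Then
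$$
S_\omega=\{y\in U:R_j(y;F(\omega))=0\text{ for all }j\ge D\}\qquad(\omega\in\Omega).
$$
Let $\Phi(y)$ list the constant $1$ and all coefficients of the $R_j(y;\cdot)$. The displayed equations are linear in $\Phi(y)$, which proves (1) with a finite-dimensional feature space. ∎

### A.5 Proof of Proposition 6

Restricting a linearizing feature map to a slice $\{s_0\}\times M_0$ gives $\kappa(S_0)\le\kappa(S)$. The first inequality follows from Theorem 1.

For the second, let $\delta=\deg S_0<\infty$, and let $\Psi$ be the feature map of Section 5.4 on $M_0$. If $S=S_0$, use $\Phi(s,y)=(s,\Psi(y))$.

Otherwise write $\mathfrak s=\mathfrak s_0\oplus\mathbb R(1,\zeta)$, where $\mathfrak s_0$ is the tangent space of $S_0$ and $\zeta\perp\mathfrak s_0$. For $\xi\in\mathfrak s_0$ we have $(\operatorname{ad}\xi)^2\zeta\in\mathfrak s_0$. Hence $\|[\xi,\zeta]\|^2=\langle(\operatorname{ad}\xi)^2\zeta,\zeta\rangle=0$. The translate of $S$ by $(s_0,g)$ is therefore
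$$
\big\{(s,y):e^{-(s-s_0)\operatorname{Ad}_g\zeta}\,y\in gS_0\big\}.
$$
By (2), $\Psi(gy)=\pi(g)\Psi(y)$ for a representation $\pi$ of dimension at most $(\delta+1)^{n^2}$. By Theorem 1, the translate is defined by the condition
$$
\pi\big(e^{-(s-s_0)\operatorname{Ad}_g\zeta}\big)\Psi(y)\in\operatorname{Sp}\Psi(gS_0).
$$
The entries of this matrix are linear combinations of at most $\dim\pi$ real exponentials $e^{\nu s}$, whose exponents $\nu$ do not depend on $(s_0,g)$. The condition is thus linear in $\Phi(s,y)=(e^{\nu s}\Psi(y))_\nu$. It follows that $\kappa(S)\le(\delta+1)^{2n^2}$. ∎
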